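# When Do Omega-Regular Fairness Objectives Have Rapidly Mixing Average-Reward Translations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Translating an ω-regular specification into an average reward lets an agent learn it in one uninterrupted lifetime. Kazemi et al. (2026) gave a translation that keeps a communicating Markov decision process (MDP) communicating. Many average-reward algorithms need more, namely a state that every policy revisits quickly or a bound on the mixing time. We determine when these can be kept too. Our setting is that of fairness (prefix-independent) ω-regular specifications and finite MDPs with a known recurrent state, a class that includes all ergodic MDPs.

The only obstruction to satisfying a specification while mixing rapidly is a pattern that we call an *alternator*. If the specification has none, one fixed reward machine at most doubles the return-time bound of every such MDP. Its optimal positional policies maximize the satisfaction probability once a penalty, whose threshold depends on the MDP, is large enough. If there is an alternator, then on MDPs of fixed size and bounded return time every satisfying finite-memory controller can be forced to mix arbitrarily slowly. For near-optimal mean payoff subject to the specification, we prove a second dichotomy, governed by a pattern that we call a *gate*. The presence of either pattern is decidable.

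## 1 Introduction

In a continuing task, a reinforcement learning (RL) agent is never returned to its starting point. Its goals concern infinite behavior, so they are naturally written as ω-regular specifications and learned through average rewards. Kazemi et al. (2026) connect the two with a reward machine that runs alongside the environment. The learner then faces the product of the environment and the machine. Whatever the learning algorithm assumes must hold for this product, and they show how to keep it communicating. This paper asks when the product can also inherit the speed at which the environment mixes.

### 1.1 Why Mixing Time?

Communication says that *some* policy connects any two states. Much of average-reward RL needs a condition on *every* policy. Regenerative policy gradient (Marbach and Tsitsiklis 2001) and stochastic-shortest-path Q-learning (Abounadi et al. 2001) use a state to which all policies return. Many finite-time guarantees are stated in terms of a uniform mixing time (Abbasi-Yadkori et al. 2019; Wei et al. 2020; Jin and Sidford 2021). A designer may have good reason to believe that the environment meets such a condition. That belief helps only if the translation preserves it.

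### 1.2 Limitations of Existing Translations

The resets of Kazemi et al. are optional, so a policy can decline them. Take their machine for $\mathbf{FG}\,a$ and an environment with one state, labeled $a$. A positional policy can loop in the initial machine state and also loop in the accepting one. It has two recurrent classes and never mixes.

Forcing the machine to forget at random times would remove this defect. But a machine that forgets may lose an obligation that the specification imposes. The question is whether that conflict comes from a particular construction or from the specification itself.

### 1.3 Contributions

We answer this question for *fairness* specifications, the class that Kazemi et al. use when the environment may have transient states. Environments are finite MDPs with a known state that every strategy reaches in expected time at most $H$. Mixing is measured by time averages, so periodicity plays no role.

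1. **Qualitative objectives (Theorem 4.5).** If the specification has no alternator, a single machine, independent of the MDP, gives a product with return time at most $2H$. For a sufficiently large penalty, its optimal positional strategies are optimal for the specification. If there is an alternator, no function of $H$ and the number of states bounds the mixing time of satisfying finite-memory controllers. This holds even when the transition probabilities are known.

2. **Lexicographic objectives (Theorem 5.3).** If the specification has no gate, near-optimal mean payoff subject to it reduces to finitely many average-reward problems with return time at most $2H$. If it has a gate, a finite-memory controller cannot always be satisfying, near-optimal and rapidly mixing at once.

3. **Structure (Theorem 3.8 and Lemma 3.5).** Without an alternator, every MDP in which the specification can be met has a winning recurrent behavior whose memory may be erased at any step. The presence of either pattern is decidable.

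As in the work of Kazemi et al., the required penalty depends on the MDP. We bound return and mixing times and make no claim about sample complexity.

### 1.4 Organization

Section 2 gives definitions and states the two problems. Section 3 introduces the two patterns and proves the structural results. Sections 4 and 5 treat qualitative and lexicographic objectives. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries and Problem Statement

### 2.1 The Environment: Markov Decision Processes

An MDP $\mathcal M=(S,s_0,A,P,\ell)$ has finite sets of states and actions, an initial state, transition probabilities $P(s'\mid s,a)$, and a labeling $\ell:S\to\Sigma$ over a finite alphabet. The *word* of a run is its sequence of labels. For a finite run we omit the last label, so that words concatenate when runs do.

Strategies may use the history and private randomness. A strategy is *stationary* if it uses only the current state, and *positional* if it is also deterministic. Given rewards, its *gain* is the limit inferior of the expected average reward. Some positional strategy maximizes the gain from every state (Puterman 1994).

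A *controller* is a strategy with finite memory. Its action and its memory update may both be random and may share a private coin. Its *closed loop* is the Markov chain on the reachable pairs of MDP state and memory state.

A *reward machine* is a finite-state machine that observes the run and emits rewards. It may toss coins and offer choices to the agent. The product $\mathcal M\times\mathcal R$ is an MDP, and a positional strategy on it is a controller for $\mathcal M$.

### 2.2 Recurrence and Mixing

Let $H$ be a positive integer. A state $s^*$ is *recurrent, with return time at most $H$*, if from every state and under every strategy the first time $t\ge1$ at $s^*$ has expectation at most $H$. An MDP is *unichain* if every stationary strategy has one recurrent class. It is *ergodic* if every stationary strategy induces an irreducible chain. In an ergodic MDP every state is recurrent, and an MDP with a recurrent state is unichain.

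For a stochastic matrix $K$, let $\delta(K)$ be the largest total variation distance between two rows. Recall that $\delta(KK')\le\delta(K)\delta(K')$. The *mixing time* of $K$ is
$$\tau(K)=\min\{n:\delta(\bar K_n)\le 1/2\},\qquad\text{where }\ \bar K_n=\frac1n\sum_{k<n}K^k .$$
The mixing time $\tau(\mathcal M)$ is the supremum over stationary strategies. By compactness, it is finite when $\mathcal M$ is unichain.

**Lemma 2.1.** *If a finite chain $K$ has a state $z^*$ with return time at most $H$, then $\tau(K)\le4H$.*

*Proof.* Start from $z$ and condition on first reaching $z^*$ at time $j$. The averaged distribution over the first $n$ steps is then within $j/n$ of $\bar K_n(z^*,\cdot)$. Hence every row of $\bar K_n$ is within $H/n$ of that row, and $\delta(\bar K_n)\le2H/n$. ∎

### 2.3 Qualitative Objectives: Fairness Specifications

A *fairness specification* is a nonempty ω-regular language $L\subseteq\Sigma^\omega$ that is *prefix-independent*: $uw\in L$ if and only if $w\in L$. We fix such an $L$ throughout. It is *feasible* in $\mathcal M$ if some strategy satisfies it with positive probability from some state. A strategy is *satisfying* if it satisfies $L$ almost surely from $s_0$.

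We use the algebraic description of ω-regular languages (Büchi 1962; Perrin and Pin 2004). One can compute a morphism $h$ from $\Sigma^+$ onto a finite semigroup $\Gamma$ with the following property.

- **(R)** If $h(u_i)=h(v_i)$ for all $i$, then $u_0u_1\cdots\in L$ if and only if $v_0v_1\cdots\in L$.

We call $h(u)$ the *value* of $u$. Let $\Gamma^1$ be $\Gamma$ with an identity adjoined, and write $t\le t'$ if $t\in\Gamma^1t'\Gamma^1$. Thus extending a word can only lower its value. The equivalence classes of this preorder are Green's $\mathcal J$-classes, which we simply call *classes*. They are partially ordered. We need two standard facts (Pin 1986).

- **(G1)** If idempotents $e,f$ lie in the same class, then $e=xy$ and $f=yx$ for some $x,y\in\Gamma$.
- **(G2)** If $t$ and $xt$ lie in the same class, then $t=uxt$ for some $u\in\Gamma^1$.

An idempotent $e$ is *accepting* if $u^\omega\in L$ for the words $u$ of value $e$. A class is *accepting* if it contains an accepting idempotent. By (G1) and prefix independence, all its idempotents are then accepting.

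**Lemma 2.2 (Overlap).** *If $t$, $xt$ and $ty$ lie in a class $J$, where $x,y\in\Gamma^1$, then $xty\in J$.*

*Proof.* By (G2), $ty=uxty$ for some $u$. Hence $ty\le xty\le t$. ∎

**Lemma 2.3 (Class of a Word).** *For every $w\in\Sigma^\omega$ there is a unique class $J(w)$ such that*

1. *all factors of some suffix of $w$ have value at least $J(w)$, and*
2. *every suffix of $w$ has a factor with value in $J(w)$.*

*Moreover, $w\in L$ if and only if $J(w)$ is accepting. Each set $\{w:J(w)=J\}$ is ω-regular and prefix-independent.*

*Proof.* By Ramsey's theorem, $w=u_0u_1u_2\cdots$ where all $u_i$ with $i\ge1$ have the same idempotent value $e$. The class of $e$ has both properties, and $w\in L$ exactly when $e$ is accepting. Two classes with both properties lie above each other, so they coincide. Finally, $\{w:J(w)=J\}$ is the union of the languages $\Sigma^*(h^{-1}(e))^\omega$ over the idempotents $e\in J$. ∎

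Among the classes that meet a subsemigroup $T\subseteq\Gamma$ there is a least one, namely the class of a product of all elements of $T$. We denote it by $J_T$.

### 2.4 Plans

The following notion describes the recurrent behavior of a controller.

**Definition 2.4 (Plan).** A *plan* for $\mathcal M$ is a finite strongly connected graph with at least one edge. Each vertex lies *over* a state of $\mathcal M$, and each edge carries an action. If a vertex over $s$ has an outgoing $a$-edge, then its $a$-edges lead to vertices over exactly the states in the support of $P(\cdot\mid s,a)$.

To *run* a plan, choose uniformly among the actions at the current vertex, observe the next state, and follow a uniformly chosen matching edge. Almost surely, every finite path is traversed infinitely often.

Any two paths of a plan $G$ are parts of a common path. So the values of its paths have a least class $J(G)$. A path that contains a subpath with value in $J(G)$ has its own value in $J(G)$. By Lemma 2.3, running $G$ almost surely produces a word of class $J(G)$. We call $G$ *good* if this class is accepting.

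Two facts follow from the analysis of end components in the product with a deterministic automaton (de Alfaro 1998; Baier and Katoen 2008).

- **(P1)** Let $L'$ be ω-regular and prefix-independent. Under any strategy, almost every run with word in $L'$ has the following property. The state-action pairs it visits infinitely often are those of a plan that, when run, satisfies $L'$ almost surely.
- **(P2)** Whether some strategy gives positive probability to an ω-regular set of runs depends only on the supports of the transitions.

### 2.5 Problem Statements

**Problem 1 (Qualitative Objectives).** For which $L$ is there a translation to average reward, on MDPs with a recurrent state, such that optimal positional strategies maximize the probability of $L$ and the mixing time of the product is bounded in terms of $|S|$ and $H$?

For the second problem, let $\rho:S\times A\to[0,1]$ be an external reward and let $L$ be feasible. Write $v^*$ for the supremum of the $\rho$-gains of satisfying strategies.

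**Problem 2 (Lexicographic Objectives).** For which $L$ can one always obtain a satisfying controller with gain at least $v^*-\varepsilon$ and mixing time bounded in terms of $|S|$, $H$ and $\varepsilon$?

## 3 Specifications Suitable for Rapid Mixing

### 3.1 Alternators and Gates

Let $X$ and $Y$ be nonempty finite sets of words of length at least two, all with the same first letter. The MDP $\mathcal M(X,Y)$ starts in a *hub* state, labeled with that letter, which has actions $X$ and $Y$. An action draws a word uniformly from its set, spells the rest of it along a private chain of states, and returns to the hub. A *repeat* occurs when the same action is taken at two consecutive hub visits.

**Definition 3.1 (Alternator).** The pair $(X,Y)$ is an *alternator* for $L$ if

- **(A1)** $(XY)^\omega\subseteq L$, and
- **(A2)** under every strategy in $\mathcal M(X,Y)$, the runs that satisfy $L$ and have infinitely many repeats have probability zero.

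**Definition 3.2 (Gate).** A *gate* for $L$ is a pair $(x,y)$ of words of length at least two, with the same first letter, such that $(xy)^\omega\in L$ and no infinite product of the blocks $x,y$ with infinitely many occurrences of $yy$ is in $L$.

**Definition 3.3 (Shuffle Closure).** The language $L$ is *shuffle-closed* if the following holds for all nonempty words $x_1,\dots,x_r$ with the same first letter. If $(x_1\cdots x_r)^\omega\in L$, then an infinite product of independent uniform draws from $x_1,\dots,x_r$ is almost surely in $L$.

By Lemma 2.3, this conclusion says that $J_T$ is accepting, where $T$ is generated by the values $h(x_i)$. A shuffle-closed language has neither pattern, because a uniformly random choice of blocks satisfies it almost surely.

**Example 3.4.** All three possible situations occur in linear temporal logic (LTL).

(a) *Neither pattern.* Shuffling blocks with a common first letter preserves the set of adjacent letter pairs. So every Boolean combination of formulas $\mathbf{GF}\psi$, where $\psi$ mentions only the current and next letter, is shuffle-closed. This covers Rabin, Streett and Muller conditions on labels. The formula $\mathbf{GF}\psi$ is also shuffle-closed for every co-safe $\psi$, since each finite factor of the periodic word recurs in the random one. Shuffle closure is preserved by unions and intersections.

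(b) *A gate but no alternator.* The formula $\mathbf{FG}(a\to\mathbf{XX}\neg a)$ has the gate $x=\emptyset\emptyset$, $y=\emptyset\{a\}$. Suppose $(X,Y)$ satisfies (A1). Then a product of blocks can contain a violation only where one block has $a$ in its last position and the next has $a$ in its second. If this can happen in both $XX$ and $YY$, it can happen in $XY$, contradicting (A1). So $X^\omega\subseteq L$ or $Y^\omega\subseteq L$, and (A2) fails.

(c) *An alternator.* The conjunction of $\mathbf{FG}(a\to\mathbf{XX}\neg a)$ and $\mathbf{FG}(b\to\mathbf{XX}\neg b)$ has the alternator $X=\{\emptyset\{a\}\}$, $Y=\{\emptyset\{b\}\}$.

**Lemma 3.5 (Decidability).** *Given a Büchi automaton for $L$, one can decide whether $L$ has an alternator and whether it has a gate.*

*Proof.* By (R), being a gate and property (A1) depend only on the values of the words involved.

Property (A2) also depends only on $h(X)$ and $h(Y)$. Suppose $(X',Y')$ has the same sets of values. In $\mathcal M(X',Y')$, a strategy can privately replace each drawn word by a random word of $X$ or $Y$ with the same value. This simulates $\mathcal M(X,Y)$ with different positive probabilities, which does not matter by (P2).

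It therefore suffices to try each first letter $a$ and each pair of subsets of $h(a\Sigma^+)$, with one word per value. Each test is an inclusion of ω-regular languages or a qualitative model-checking question on a finite MDP. ∎

### 3.2 Specifications Without Gates

**Lemma 3.6.** *If $L$ has no gate, then $L$ is shuffle-closed.*

*Proof.* Suppose that $(x_1\cdots x_r)^\omega\in L$ but $J_T$ is not accepting, where $T$ is generated by the $h(x_i)$. Write $t\le_Tt'$ if $t\in T^1t'T^1$. The idempotent power $e_0$ of $h(x_1\cdots x_r)$ is accepting. Choose $e$ to be $\le_T$-minimal among the accepting idempotents with $e\le_Te_0$.

Let $k$ be a product of all elements of $T$. Then $ek\in J_T$ and $e\notin J_T$, so $ek<_Te$. Write $k$ as a product of generators and multiply $e$ by them one at a time. This yields an element $t$ that is $\le_T$-equivalent to $e$, and a generator $b$, such that $tb<_Te$.

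Since $e\le_Te_0\le_Tb$ and $e\le_Tt$, there are $u,u',v,v'\in T^1$ with $e=ubu'=vtv'$. Take products $x,y$ of the words $x_i$ with
$$h(x)=v'eu,\qquad h(y)=bu'evt.$$
As $e=ee$, both may be taken of length at least two. The product $h(x)h(y)h(x)\cdots$ regroups as $v'eee\cdots$. Hence $(xy)^\omega\in L$ by (R) and prefix independence.

Now take a product of the blocks $x,y$ with infinitely many occurrences of $yy$. Ramsey's theorem, applied to the block boundaries, factors a suffix into pieces of one idempotent value $e'\in T$. Then
$$e'\le_Th(yy)\le_Ttb<_Te.$$
By minimality, $e'$ is not accepting, so the product is not in $L$. Thus $(x,y)$ is a gate. ∎

The *projection* of a plan is the plan obtained by merging all vertices that lie over the same state. It is an end component of $\mathcal M$.

**Lemma 3.7 (Projection).** *If $L$ is shuffle-closed, then the projection of a good plan is good.*

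*Proof.* It suffices to merge the vertices over one state $s$ of a good plan $G$, and then repeat. Let $G'$ be the result, and let $T$ be the set of values of cycles at the merged vertex. Every path of $G'$ lies on such a cycle, so $J(G')=J_T$.

Call a path of $G$ an *$s$-path* if both its ends lie over $s$. The values of $s$-paths generate $T$. By strong connectivity, $G$ has a cycle made of $s$-paths, with words $x_1,\dots,x_r$, in which every value of an $s$-path occurs as some $h(x_i)$. One of these values lies in $J(G)$. Lemma 2.3 therefore gives $(x_1\cdots x_r)^\omega\in L$. All the $x_i$ begin with $\ell(s)$, so $J_T$ is accepting by shuffle closure. ∎

### 3.3 Specifications Without Alternators

When there is a gate, the projection of a good plan need not be good. We show that, without an alternator, some good plan still allows its memory to be erased at any moment.

A plan is *forgetful* if over each of its states $s$ there is a *root* vertex $r(s)$ with the following property. Whenever $(v,a,v')$ is an edge and $v'$ lies over $s$, the triple $(v,a,r(s))$ is also an edge.

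**Theorem 3.8 (Forgetful Plans).** *Suppose $L$ has no alternator. Then every MDP in which $L$ is feasible has a good forgetful plan.*

*Proof.* Call a class $J$ *achievable* if some strategy, from some state, produces a word of class $J$ with positive probability. By feasibility, some accepting class is achievable. Let $J$ be minimal among the accepting achievable classes. By (P1) and Lemma 2.3, there is a plan of class $J$.

For such a plan, let $\Lambda_s$ be the set of elements of $J$ that are values of paths ending over $s$. Among all plans of class $J$, choose $G$ to maximize $\sum_s|\Lambda_s|$. This sum is at most $|S||J|$.

Say that $t\in\Lambda_s$ *permits* a vertex $v$ over $s$ if $tf\in J$ for the value $f$ of every path from $v$. Let $N(t)$ be the set of vertices over $s$ that $t$ permits. This set is nonempty, since it contains the last vertex of any path of value $t$ that ends over $s$. The proof has three steps.

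**Step 1: for each $s$, the sets $N(t)$ with $t\in\Lambda_s$ form a chain.**

Suppose that $v\in N(t)\setminus N(t')$ and $v'\in N(t')\setminus N(t)$. Fix paths $\xi$ and $\xi'$ that end over $s$ and have values $t$ and $t'$. Some path from $v$ has a value $f$ with $t'f\notin J$. Likewise, some path from $v'$ has a value $f'$ with $tf'\notin J$. Let $n\ge2$ bound the lengths of these last two paths. Define two procedures.

- Procedure $\mathsf X$ runs $G$ from $v$. It stops at the first time, after at least $n$ steps, at which the path traversed ends with $\xi'$.
- Procedure $\mathsf Y$ runs $G$ from $v'$. It stops at the first time, after at least $n$ steps, at which the path traversed ends with $\xi$.

Both start in $s$ and almost surely stop, again in $s$. Let $X$ contain one word produced by $\mathsf X$ for each value that it can produce. Define $Y$ in the same way. All these words begin with $\ell(s)$ and have values in $J$. Furthermore:

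- Each $x\in X$ ends with a word of value $t'$ and satisfies $t\,h(x)\in J$. Some $x^*\in X$ satisfies $t'h(x^*)<J$.
- Each $y\in Y$ ends with a word of value $t$ and satisfies $t'h(y)\in J$. Some $y^*\in Y$ satisfies $t\,h(y^*)<J$.

We show that $(X,Y)$ is an alternator. In a word of $(XY)^\omega$, every prefix made of whole blocks has value in $J$, by induction and Lemma 2.2. Every block also has value in $J$. So the word has class $J$, which proves (A1).

Suppose that (A2) fails. By (P2), it also fails when each word is drawn with the probability that the corresponding procedure produces its value. Take a strategy that witnesses this failure. Simulate it in $\mathcal M$ from $s$, executing $\mathsf X$ or $\mathsf Y$ for each hub action. By (R), with positive probability the resulting word is in $L$ and there are infinitely many repeats.

At each repeat of $\mathsf X$, the second block has value $h(x^*)$ with a fixed positive probability. The same holds for $\mathsf Y$ and $h(y^*)$. So almost every run with infinitely many repeats contains, arbitrarily late, factors of value $t'h(x^*)$ or $t\,h(y^*)$. Its class is therefore strictly below $J$. Hence an accepting class strictly below $J$ is achievable, contrary to the choice of $J$.

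This proves (A2). So $(X,Y)$ is an alternator, which contradicts the hypothesis and completes Step 1.

For each state $s$ of $G$, choose $r(s)$ in the smallest set of the chain. Then every $t\in\Lambda_s$ permits $r(s)$.

**Step 2: if $t\in\Lambda_s$, and a path from $r(s)$ has value $f$ and ends over $s'$, then $tf\in\Lambda_{s'}$.**

Let $\xi=u_0u_1\cdots u_k$ be a path of value $t$ that ends over $s$. Extend $G$ to a graph $G^+$ as follows.

- Add fresh copies $\bar u_1,\dots,\bar u_{k-1}$ of the inner vertices of $\xi$.
- Add the path $u_0\bar u_1\cdots\bar u_{k-1}r(s)$, with the actions of $\xi$. Call its last edge the *jump*.
- Give each $\bar u_i$ a copy of every edge that leaves $u_i$ in $G$.

Then $G^+$ is a plan, and we claim that it has class $J$. Take any path of $G^+$. Extend it backwards so that it starts in $G$, and cut it after every jump. Each piece spells the word of a path of $G$. Each piece that ends with the jump ends with the word of $\xi$. Each piece after the first spells the word of a path of $G$ from $r(s)$.

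If there is no jump, the value of the path is at least $J$. Otherwise the first piece has value in $J$. Since $t$ permits $r(s)$, Lemma 2.2 shows that the value stays in $J$ as each further piece is appended. As $G^+$ contains $G$, its class is $J$.

The sets $\Lambda$ of $G^+$ contain those of $G$, so they are equal by maximality. The new path, followed by the given path from $r(s)$, has value $tf\in J$ and ends over $s'$. This proves Step 2.

**Step 3: adding the edges to the roots.**

For every edge $(v,a,v')$ of $G$ with $v'$ over $s$, add the edge $(v,a,r(s))$. The result $G'$ is a forgetful plan.

Take any path of $G'$. Precede it by a path of $G$ with value in $J$, and cut the whole after every added edge. The first piece has its value in $\Lambda_s$, where $s$ is the state at which it ends. Every later piece spells the word of a path of $G$ that starts at a root and ends over the same state as the piece. By Step 2 and induction, the whole path has its value in some $\Lambda_{s'}\subseteq J$. Hence $J(G')=J$, and $G'$ is good. ∎

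## 4 Rapidly Mixing Translations for Qualitative Objectives

This section solves Problem 1. Let $\mathcal M$ have a recurrent state $s^*$ with return time at most $H$.

### Reward Machine Construction

A *certificate* is a subsemigroup $T\subseteq\Gamma$ for which $J_T$ is accepting. The machine $\mathcal R_L$ has a blank state $\bot$ and states $(T,m)$, where $T$ is a certificate and $m\in\Gamma$. It starts in $\bot$ and has one parameter, the penalty $c<0$. A step of the product from MDP state $s$ goes as follows.

1. The agent chooses an action. If the machine is blank, the agent also chooses a certificate $T$, and $m$ is set to the identity.
2. The MDP moves to some state $s'$, and the machine computes $m'=m\,h(\ell(s))$.
3. If $s'\ne s^*$, the reward is $0$ and the machine moves to $(T,m')$.
4. If $s'=s^*$, the reward is
$$\begin{cases}c&\text{if }m'\notin T,\\ 1&\text{if }m'\in T\cap J_T,\\ 0&\text{otherwise.}\end{cases}$$
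A fair coin then moves the machine to $\bot$ or to $(T,m')$.

The machine reads only the labels and whether the MDP is in $s^*$. It depends on $L$ alone and has at most $1+|\Gamma|2^{|\Gamma|}$ states. The product can be composed on the fly, with no model of the environment.

Write $z^*=(s^*,\bot)$. A *round* is the part of a run between consecutive visits to $z^*$. The machine forgets the certificate after each round, but a positional strategy chooses the same one again.

**Lemma 4.1 (Preservation of Recurrence).** *In $\mathcal M\times\mathcal R_L$, the state $z^*$ is recurrent with return time at most $2H$. Hence the product has mixing time at most $8H$.*

*Proof.* After any history, the next arrival at $s^*$ takes expected time at most $H$. The probability that the first $k$ arrivals all miss $z^*$ is $2^{-k}$. So the expected time to reach $z^*$ is at most $\sum_{k\ge0}2^{-k}H=2H$. Lemma 2.1 gives the bound on the mixing time. ∎

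**Lemma 4.2 (Soundness).** *Suppose a run has infinitely many rounds, all with the same certificate $T$. If it is penalized finitely often and receives reward $1$ infinitely often, then its word is in $L$.*

*Proof.* From some point on, every round has value in $T$. Since $T$ is closed under products, every factor of that suffix has value at least $J_T$. Each reward $1$ marks a prefix of a round with value in $J_T$. By Lemma 2.3, the word has the accepting class $J_T$. ∎

**Lemma 4.3 (Gain and Satisfaction).** *Suppose $L$ has no alternator and is feasible in $\mathcal M$. There is $c^*<0$ such that, for all $c<c^*$, every gain-optimal positional strategy of $\mathcal M\times\mathcal R_L$ is satisfying.*

*Proof.* A positional strategy has one recurrent class, which contains $z^*$. Its gain is $f_++cf_-$, where $f_+$ and $f_-$ are the long-run frequencies of reward $1$ and of the penalty. Let $\eta$ be the least positive value of $f_-$ over the finitely many positional strategies, or $1$ if there is none. Put $c^*=-1/\eta$.

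For $c<c^*$, a positional strategy with positive gain has $f_-=0$ and $f_+>0$. It uses the same certificate in every round, so it is satisfying by Lemma 4.2.

It remains to show that the optimal gain is positive. Theorem 3.8 provides a good forgetful plan $G$. It has a vertex over $s^*$, because every strategy reaches $s^*$. Let $T$ be the set of values of paths from $r(s^*)$ to vertices over $s^*$. By forgetfulness, these are exactly the values of cycles at $r(s^*)$. So $T$ is a subsemigroup with $J_T=J(G)$, and it is a certificate.

Consider the strategy that chooses $T$ and restarts $G$ from $r(s^*)$ at every visit to $z^*$. From $z^*$, it is never penalized. Its rounds are independent and identically distributed, have mean length at most $2H$, and contain a reward $1$ with positive probability. Its gain is therefore positive. ∎

### The Lower Bound

Take $X,Y$ as in Section 3.1 and $p,q\in(0,1)$. The MDP $\mathcal M_{p,q}$ starts in a hub with two actions. Each action has a common and a rare outcome:

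| Action | Common outcome | Rare outcome |
|---|---|---|
| $0$ | $xy$, with probability $1-p$ | $x$, with probability $p$ |
| $1$ | $yx$, with probability $1-q$ | $y$, with probability $q$ |

Here $x\in X$ and $y\in Y$ are drawn uniformly and independently. Each outcome is spelled along its own chain of states, which leads back to the hub. The hub has return time at most $d=\max_{x\in X}|x|+\max_{y\in Y}|y|$. Neither $d$ nor the state set depends on $p$ or $q$.

The *honest rule* keeps the action after a common outcome and changes it after a rare one. A run follows this rule exactly when its blocks alternate between $X$ and $Y$.

**Lemma 4.4 (Alternators Force Slow Mixing).** *If $(X,Y)$ is an alternator, then $L$ is feasible in $\mathcal M_{p,p}$, and the closed loop of every satisfying controller has mixing time at least $1/(2p)$.*

*Proof.* The honest rule is satisfying by (A1).

Any controller for $\mathcal M_{p,p}$ induces a strategy in $\mathcal M(X,Y)$, which tosses the coin for rare outcomes privately. By (A2), a satisfying controller almost surely follows the honest rule from some time on. Let $C$ be a recurrent class of its closed loop $K$. A run in $C$ almost surely traverses every finite path of $C$ infinitely often. So every path of $C$ follows the honest rule.

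In particular, each state of $C$ over the hub has only one possible action, which we call its *mode*. The mode of any other state is the action that led into its chain. Both modes occur over the hub in $C$, since $p>0$. The mode changes only after a rare outcome.

Start over the hub in mode $i$. The mode at time $k$ differs from $i$ with probability at most $kp$. Comparing starts in the two modes gives $\delta(\bar K_n)\ge1-(n-1)p$. This is at most $1/2$ only if $n\ge1/(2p)$. ∎

The proof also applies to controllers that take silent steps, such as the $\epsilon$-transitions of Kazemi et al. The mode of a state over the hub is then the next action played.

### The Classification

**Theorem 4.5 (Qualitative Objectives).** *For a fairness specification $L$, the following are equivalent.*

*(a) $L$ has no alternator.*

*(b) In every MDP with a recurrent state, for all sufficiently negative $c$, the gain-optimal positional strategies of $\mathcal M\times\mathcal R_L$ maximize the probability of $L$.*

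*(c) Every unichain MDP in which $L$ is feasible has a satisfying controller whose closed loop has mixing time at most $40\,\tau(\mathcal M)$.*

*(d) There is a function $F$ with the following property. Every MDP in which $L$ is feasible, and which has a recurrent state with return time at most $H$, has a satisfying controller whose closed loop has mixing time at most $F(|S|,H)$.*

*Proof.* Lemma 4.3 gives (a)⇒(b), since all strategies are optimal when $L$ is infeasible. When $L$ is feasible in a unichain MDP, its optimal probability is $1$: by (P1) there is a good plan, and its states are reached almost surely. So Lemma 4.1 gives (b)⇒(d). Lemma 2.1 gives (c)⇒(d). Letting $p\to0$ in Lemma 4.4 gives (d)⇒(a).

It remains to prove (a)⇒(c). Take a good forgetful plan $G$ and put $\theta=1/(2\tau(\mathcal M))$. Outside the states of $G$, play uniformly. Enter $G$ at a root and run it, with one change: after each step, move to the root over the new state with probability $1-\theta$, and otherwise follow a uniformly chosen matching edge. This uses exactly the edges of $G$. So $L$ holds almost surely once $G$ is entered.

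Let $K$ be the resulting chain, and identify each root with its state. Let $Q$ be the chain of the stationary strategy that plays as the roots do on the states of $G$, and uniformly elsewhere. It is unichain and the states of $G$ form a closed set. Hence $G$ is entered almost surely.

Let $n=\tau(Q)\le\tau(\mathcal M)$ and $B=\frac1n\sum_{k=1}^nK^k$. Let $\mu_z$ be the distribution of the next MDP state from $z$. Considering only runs that move to the root at every step gives
$$B(z,\cdot)\ \ge\ (1-\theta)^n\mu_z\bar Q_n\ \ge\ \tfrac12\,\mu_z\bar Q_n .$$
Since $\delta(\bar Q_n)\le1/2$, any two rows of $B$ share mass at least $1/4$. So $\delta(B^5)\le(3/4)^5<1/4$.

The matrix $B^5$ is a mixture of powers $K^j$ with $j\le5n$. Corresponding rows of $\bar K_N$ and $\bar K_NK^j$ are within $j/N$. Hence
$$\delta(\bar K_N)\le\delta(\bar K_NB^5)+10n/N,$$
which is at most $1/2$ for $N=40n$. ∎

Every translation that solves Problem 1 yields controllers as in (d). So whenever $\mathcal R_L$ fails, every other finite reward machine fails too, even one designed with full knowledge of the MDP.

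**Remark 4.6 (Ergodic MDPs).** The positive result covers all ergodic MDPs, with $s^*=s_0$. The MDPs of Lemma 4.4 have transient states, so we do not claim that the classification stays exact on ergodic MDPs alone.

Slow mixing is unavoidable for some specifications there as well. Take four distinctly labeled states $o,a,b,g$ and $p\le1/4$. From $a$, $b$ and $g$, the next state is uniform. From $o$, action $0$ leads to $o,g,a$ with probabilities $\frac12,\frac12-p,p$. Action $1$ does the same with $b$ in place of $a$. This MDP is ergodic, and all return times are bounded by a constant. Require that the factors $oa$ and $ob$ occur infinitely often and eventually alternate. In a recurrent class, a satisfying controller must keep its action at $o$ until the rare transition occurs, and must then change it. The argument of Lemma 4.4 again gives mixing time at least $1/(2p)$.

## 5 Rapidly Mixing Translations for Lexicographic Objectives

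This section solves Problem 2. Forgetting now has a second cost: the root may be safe but far from the rewards. Gates capture exactly when this can happen.

Let $\mathcal M$ have a recurrent state with return time at most $H$, let $L$ be feasible, and let $0<\varepsilon<1$. For a certificate $T$, let $\mathcal R_T$ be $\mathcal R_L$ with the choice fixed to $T$. We use two rewards on $\mathcal M\times\mathcal R_T$:

- the *audit reward* is the reward of Section 4;
- the *work reward* is $\rho$, plus $c$ on each penalized step.

The reduction is as follows.

1. For each $T$, find gain-optimal positional strategies $\sigma_T^{\rm a}$ and $\sigma_T^{\rm w}$ for these two rewards.
2. Among the certificates whose optimal audit gain is positive, select one with the largest optimal work gain.
3. At each visit to $z^*$, toss a coin. Follow $\sigma_T^{\rm a}$ for the round with probability $\beta=\varepsilon/(2H)$, and follow $\sigma_T^{\rm w}$ otherwise. Before the first visit, follow $\sigma_T^{\rm w}$.

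The number of average-reward problems depends only on $L$. By the proof of Lemma 4.1, each of them has return time at most $2H$, and so does the final closed loop.

**Lemma 5.1 ($\varepsilon$-Optimality).** *If $L$ is shuffle-closed, then for all sufficiently negative $c$ the reduction yields a satisfying controller with $\rho$-gain at least $v^*-\varepsilon$.*

*Proof.* We first bound $v^*$. For an end component $E$ of $\mathcal M$, let $g(E)$ be the optimal $\rho$-gain inside $E$. Since $E$ is communicating, there is a bias function $b$ with
$$\rho(s,a)+\sum_{s'}P(s'\mid s,a)\,b(s')-b(s)\le g(E)$$
for all pairs $(s,a)$ of $E$ (Puterman 1994). Sum this inequality along a run and apply the strong law for bounded martingale differences. Almost every run that eventually stays in $E$ then has upper average reward at most $g(E)$.

By (P1) and Lemma 3.7, almost every run of a satisfying strategy eventually stays in an end component that is a good plan. By the reverse Fatou lemma, $v^*\le g(E)$ for some such component $E$.

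This component contains $s^*$. The values of its cycles at $s^*$ form a certificate $T_E$. Under $T_E$, a strategy that starts in $z^*$ and stays in $E$ is never penalized. Running $E$ uniformly gives positive audit gain, and playing optimally inside $E$ gives work gain $g(E)$. So step 2 selects a certificate $T$ whose optimal work gain $g$ is at least $v^*$.

As in Lemma 4.3, take $c$ so negative that, for every certificate and both rewards, a positional strategy with positive penalty frequency has negative gain. Both selected strategies have nonnegative gain, so neither is ever penalized from $z^*$. Each round of the combined controller contains an audit reward $1$ with a fixed positive probability. The controller is therefore satisfying by Lemma 4.2.

Let $N_{\rm w},N_{\rm a}\in[1,2H]$ be the mean lengths of work and audit rounds. A work round earns expected external reward $gN_{\rm w}$, where $g\le1$. By the renewal-reward theorem, the $\rho$-gain is at least
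$$\frac{(1-\beta)\,gN_{\rm w}}{(1-\beta)N_{\rm w}+\beta N_{\rm a}}\ \ge\ g-\beta N_{\rm a}\ \ge\ v^*-\varepsilon.\qquad∎$$

**Lemma 5.2 (Gates Force Slow Mixing).** *Let $(x,y)$ be a gate, and put $d=|x|+|y|$. For $p\le1/(8d)$, form $\mathcal M_{p,p^2}$ from $X=\{x\}$ and $Y=\{y\}$. Give reward $1$ to every step of an excursion begun by action $1$, and $0$ to all other steps. Then $L$ is feasible, and the closed loop of every satisfying controller with gain at least $v^*-1/2$ has mixing time at least $1/(16p)$.*

*Proof.* The honest rule is satisfying. It alternates between stretches of action $1$, of mean length at least $1/p^2$, and stretches of action $0$, of mean length at most $d/p$. Thus $v^*\ge1/(1+dp)\ge7/8$.

Take a satisfying controller with gain $g\ge3/8$ whose closed loop $K$ has finite mixing time $n$. Then $K$ has a single recurrent class $C$. No path in $C$ spells two consecutive blocks $y$, since such a path would recur.

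As $g>0$, action $1$ is used in $C$. So some state $z\in C$ is reached just after its rare outcome $y$. From $z$, the controller must play action $0$ until the rare outcome $x$ occurs. Its expected reward at time $k$ is therefore at most $kp$.

The distribution $\bar K_n^2(z,\cdot)$ is within $1/4$ of the stationary distribution. It is also a mixture of the distributions at times below $2n$. Hence $3/8\le g\le1/4+2np$, and $n\ge1/(16p)$. ∎

**Theorem 5.3 (Lexicographic Objectives).** *For a fairness specification $L$, the following are equivalent. Statements (c) and (d) range over all rewards $\rho$ in $[0,1]$ and all MDPs in which $L$ is feasible and which have a recurrent state with return time at most $H$.*

*(a) $L$ has no gate.*

*(b) $L$ is shuffle-closed.*

*(c) For every $\varepsilon\in(0,1)$ and all sufficiently negative $c$, the reduction yields a satisfying controller with gain at least $v^*-\varepsilon$ and closed-loop mixing time at most $8H$.*

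*(d) There is a function $F$ such that some satisfying controller always has gain at least $v^*-1/2$ and closed-loop mixing time at most $F(|S|,H)$.*

*Proof.* Lemma 3.6 gives (a)⇒(b). Lemmas 5.1 and 2.1 give (b)⇒(c). Taking $\varepsilon=1/2$ gives (c)⇒(d). Letting $p\to0$ in Lemma 5.2 gives (d)⇒(a). ∎

The mixing bound in (c) does not depend on $\varepsilon$. By Example 3.4(b), Problems 1 and 2 have different answers.

## 6 Related Work

**Average-reward RL for formal specifications.** The closest work is that of Kazemi et al. (2026). They preserve communication for absolute liveness specifications, and weak communication for fairness specifications. The rewards $c,0,1$, the large-penalty argument in Lemma 4.3, and the idea of testing acceptance with a small probability $\beta$ come from their paper. Alur et al. (2022) formalized optimality-preserving translations. Le et al. (2024) gave one from all ω-regular objectives to average rewards, with products that are in general multichain. Perez et al. (2024) bound sample complexity by a recurrence time of the product. To our knowledge, earlier work does not characterize when the mixing time of the product can be bounded in terms of the environment.

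**Memory for ω-regular objectives.** Chatterjee et al. (2004) showed that randomization can replace memory for Muller objectives in MDPs. Lemma 3.7 is in that spirit. Gimbert (2007) gave a sufficient condition for positional optimality in MDPs, also stated through shuffles. Totally ordered states or residuals underlie positionality results for games (Kopczyński 2006; Colcombet et al. 2014; Casares and Ohlmann 2024), and Step 1 of Theorem 3.8 is a relative of those arguments. Those results concern how much memory a strategy needs. Ours concern how long it must be kept.

**Techniques.** Semigroup recognition and Green's relations are classical (Pin 1986; Perrin and Pin 2004). Cutting a run at a recurrent state is the standard regenerative method, used in RL by Marbach and Tsitsiklis (2001). Interleaving a mean-payoff strategy with an accepting strategy inside an end component is standard for mean-payoff parity MDPs (Chatterjee and Doyen 2011).

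## 7 Conclusion

For fairness specifications on MDPs with a known recurrent state, there is no middle ground. Either a translation to average reward at most doubles the return-time bound, or no bound on mixing in terms of that bound and the number of states is possible. Alternators mark the boundary for satisfaction, and gates mark it for satisfaction combined with near-optimal mean payoff.

The lower bounds concern the controller that is actually run. They do not exclude training in a modified system and then deploying a slowly mixing controller. Three questions remain open: the exact boundary on ergodic MDPs alone, a model-free machine for unichain MDPs without a known recurrent state, and the least size of a machine that does the work of $\mathcal R_L$.
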